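# Optimal Proximate Factors for Wide Panels with Heavy-Tailed Loadings and Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A proximate factor combines a few cross-sectional units of a panel whose loadings are not sparse. It was introduced as an interpretable approximation to principal component analysis (PCA). We show that for a weak factor it can be the best possible estimator, in settings where PCA recovers nothing. We study a one-factor model with $N$ units, $T$ periods, i.i.d. symmetric loadings, i.i.d. standard Gaussian errors and $\log N\ll T\ll N$. For two classes of loading tails, at the factor strength where recovery becomes possible, we determine the largest asymptotic correlation with the factor that any estimator can guarantee. If the tail is regularly varying with index $\alpha\in(2,4)$, a tuning-free proximate factor attains this value, while the correlation of PCA tends to zero. If the tail is asymptotic to $\kappa x^{-4}\log x$, the exact recovery threshold is the PCA threshold divided by $\sqrt{1+\kappa/4}$, and it is reached in polynomial time when the model parameters are known. For $\alpha\in(2,4)$ we also treat panels with $N$ proportional to $T$, and several equally strong factors with independent loadings.

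**Keywords:** Weak Factors, Proximate Factors, Extreme Value Theory, Minimax Estimation

**JEL classification:** C14, C38, C55

## 1 Introduction

Latent factors in large panels are usually estimated by PCA (Bai and Ng, 2002, 2023). The estimates are averages over all units and are difficult to interpret. Pelger and Xiong (2018) showed that the few units with the largest loadings can stand in for the whole panel, even if no population loading is zero. They used extreme value theory to bound the correlation of these proximate factors with the population factors.

Their theory concerns strong factors, for which PCA is already consistent, so discarding units can only make a good estimator easier to read. It does not say how much of the available information the extreme units contain. That question matters most for weak factors. Let $\theta$ be the expected sum of squared loadings. With unit error variance, the PCA factor is asymptotically uncorrelated with the truth when $\theta\le\sqrt{N/T}$ (Baik et al., 2005; Onatski, 2012; Feldman, 2023).

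We answer the question for i.i.d. symmetric loadings and i.i.d. standard Gaussian errors. The first three results below concern one factor in a wide panel, $\log N\ll T\ll N$, under the tail and strength conditions of Section 2.2.

1. **A bound for all estimators.** The squared correlation that can be guaranteed is at most the largest root $\rho^*\in[0,1)$ of
$$\frac{\rho}{1-\rho}=b\rho+c\,\rho^{\alpha/2-1}.\tag{1}$$
Here $b$ measures the information in the bulk of the units and $c$ the information in the extreme units.
2. **Proximate factors attain the bound.** For tail index $\alpha\in(2,4)$, a proximate factor with a data-driven number of units reaches $\rho^*$ exactly. With Pareto tails it needs $\theta$ of order $((N/T)\log(N/T))^{1-2/\alpha}$, a smaller power of $N/T$ than PCA needs.
3. **The boundary is sharp.** For tails $\kappa x^{-4}\log x$, recovery is possible exactly when $(1+\kappa/4)\lim\theta^2T/N>1$. With known parameters, a polynomial-time combination of PCA and thresholding comes arbitrarily close to $\rho^*$.
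4. **Extensions for $\alpha\in(2,4)$.** If $N$ is proportional to $T$, a proximate factor has nonvanishing correlation for every fixed $\theta>0$. In wide panels, equally strong factors with independent loadings are recovered individually.

There are two main difficulties. The estimator starts from a single unit whose correlation with the factor tends to zero, and it reuses the same data over a diverging number of steps. We must follow it without losing any constant factor. The upper bound must account for both dense and extreme loadings, without a fourth moment.

The closest work on optimality is Montanari and Wu (2024). For sub-Gaussian loadings with vanishing first and third moments, they show that the limiting mutual information in wide panels depends on the loading law only through its variance. We determine the tail at which the variance stops being sufficient for estimation, and the optimal accuracy beyond that point. Miolane (2017) gives information-theoretic formulas for proportional panels. Barbier et al. (2020) obtain sharp transitions for sparse signals, and Jin et al. (2017) obtain phase diagrams for clustering with rare features.

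Sparse PCA (Johnstone and Lu, 2009; Ma, 2013) assumes that a few coordinates carry nearly all of the loading vector's norm. Here the selected units carry a vanishing share of it, and the target is the factor. The algorithmic ingredients do come from that literature. Our update is the truncated power step of Yuan and Zhang (2013). Xu et al. (2025) grow a support one coordinate at a time to exploit a decaying sparse signal, and obtain sample size bounds up to constants. Holtzman et al. (2020) enumerate small starting sets. In the proofs we use an auxiliary observation of the factor, a standard perturbation device (see Lelarge and Miolane, 2019), and the classical Gaussian evaluation of spherical integrals (Kosterlitz et al., 1976).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model Setup

### 2.1 Estimator

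We observe
$$X=\lambda F^\top+e\in\mathbb R^{N\times T},\qquad F^\top F=T .$$
The factor path $F$ is an arbitrary unknown vector with this normalization. An estimator $\hat F$ is evaluated by its squared correlation
$$\rho(\hat F)=\frac{(\hat F^\top F)^2}{T\,\hat F^\top\hat F}.$$

Let $L=\log(N/T)$. The map $\mathrm{top}_k$ keeps the $k$ entries of a vector that are largest in absolute value, sets the others to zero, and rescales to unit length. The estimator has four steps.

1. **Sample split.** Draw a uniformly random $T\times T$ orthogonal matrix $O$. Use $\lceil\sqrt{T\log N}\rceil$ columns of $XO$ for validation. Let $S$ be the $N\times N$ sample second-moment matrix of the other columns.
2. **Weights.** Let $w^{(1)}$ be the coordinate vector of the unit with the largest $S_{ii}$. For $k=2,\dots,T$ set
$$w^{(k)}=\mathrm{top}_k\big((S-I)\,w^{(k-1)}\big).\tag{2}$$
3. **Number of units.** Let $\hat s_k$ be the mean square of the portfolio with weights $w^{(k)}$ on the validation columns. Let $\hat m$ maximize
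$$IC(k)=\tfrac12(\hat s_k-1-\log\hat s_k)-kL/T .$$
4. **Proximate factor.** Set $\tilde F=X^\top w^{(\hat m)}$.

Pelger and Xiong threshold the PCA loadings once. We iterate from a single unit because PCA gives no useful starting point in our setting.

The following heuristic explains (1). Suppose we have an estimate with squared correlation $q$. Regressing unit $i$ on it gives a $t$-statistic with mean $\lambda_i\sqrt{Tq}$. The unit can be reliably selected when this exceeds $\sqrt{2L}$ in absolute value. The units that pass have total squared loading $cq^{\alpha/2-1}$, which is the signal-to-noise ratio of their weighted average. The remaining units add $bq$, and equation (1) is the resulting fixed point. For $\alpha<4$ and small $q$, the term $q^{\alpha/2-1}$ is much larger than $q$, so even a very poor estimate improves.

### 2.2 Assumptions

**Assumption 1 (Loadings and errors).** $\lambda_i=\sqrt{\theta/N}\,\xi_i$ with $\theta=\theta_N>0$. The $\xi_i$ are i.i.d. from a fixed symmetric law with variance one. The $e_{it}$ are i.i.d. $N(0,1)$ and independent of the loadings.

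**Assumption 2 (Tails).** One of the following holds.

(a) $P(|\xi|>x)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$.

(b) $x^4P(|\xi|>x)/\log x\to\kappa\in[0,\infty)$. In this case we set $\alpha=4$.

**Assumption 3 (Wide panel and weak factor).** $N/T\to\infty$, $T/\log N\to\infty$, and
$$b_N=\theta^2T/N\to b<\infty,\qquad c_N=N\,E\big[\lambda_i^2\,1\{T\lambda_i^2>2L\}\big]\to c<\infty .$$

Case (a) includes standardized Student $t$ loadings with between two and four degrees of freedom. Case (b) with $\kappa=0$ includes every law with a finite fourth moment. Appendix A.1 shows that $b=0$ in case (a) and $c=\kappa b/4$ in case (b).

Under these assumptions the PCA factor satisfies $\rho\to(1-1/b)_+$ in probability, read as zero if $b=0$ (Feldman, 2023).

## 3 Theoretical Results

### 3.1 A Bound for All Estimators

Recall that $\rho^*$ is the largest root of (1) in $[0,1)$.

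**Theorem 1.** *Let Assumptions 1–3 hold, and let $F$ be uniform on the sphere of radius $\sqrt T$, independent of $(\lambda,e)$. For every sequence of estimators and every $\varepsilon>0$,*
$$P\big(\rho(\hat F)>\rho^*+\varepsilon\big)\to0 .$$
*The estimators may be randomized and may depend on $\theta$ and on the law of $\xi$.*

In particular, no estimator can guarantee more than $\rho^*$ for every factor path.

### 3.2 One-Factor Case

**Theorem 2.** *Let Assumptions 1, 2(a) and 3 hold with $c>0$. Then $\rho^*>0$. For every sequence of factor paths, the estimator of Section 2.1 satisfies*
$$\rho(\tilde F)\xrightarrow{P}\rho^*,\qquad \frac{\hat m}{m^*}\xrightarrow{P}1,\qquad\text{where}\quad m^*=\frac{\alpha-2}{2\alpha}\,\frac{(\rho^*)^2}{1-\rho^*}\,\frac TL .$$

The proximate factor is therefore asymptotically minimax, including the constant, without knowledge of $\alpha$, $\theta$ or the loading law. PCA has $\rho\to0$ in the same model. The squared loadings of the selected units have a bounded sum, while $\theta\to\infty$. Almost all of the factor's variance lies in units that can be discarded without loss.

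If $P(|\xi|>x)\sim Cx^{-\alpha}$, then $c_N$ is of order one when $\theta\asymp(NL/T)^{1-2/\alpha}$. For a larger known $\theta$, adding independent noise and rescaling reduces the problem to Theorem 2 with $c$ as large as we wish. Hence, throughout the range
$$(NL/T)^{1-2/\alpha}\ll\theta\ll(N/T)^{1/2},$$
a correlation arbitrarily close to one is attainable while that of PCA tends to zero.

At the boundary $\alpha=4$, both the bulk and the extremes matter. To combine them, define for $v>0$
$$Y=\frac{X^\top X-NI}{\sqrt{NT}},\qquad R(v)=\big((1+v+b)I-\sqrt b\,Y\big)^{-1}.\tag{3}$$
The filter $R$ gives more weight to the leading principal components. We run (2) with $S-I$ replaced by the off-diagonal part of $XRX^\top/T$, trying all starting sets of a fixed size. We choose one result $w$ by validation and report $RX^\top w$.

**Theorem 3.** *Let Assumptions 1, 2(b) and 3 hold. Then*
$$\rho^*=\Big(1-\frac1{(1+\kappa/4)\,b}\Big)_+ .$$
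*For every $\varepsilon>0$ there is a randomized polynomial-time estimator, depending on $b$, $\kappa$ and $\varepsilon$, such that for every sequence of factor paths*
$$\liminf P\big(\rho(\hat F)>\rho^*-\varepsilon\big)\ge1-\varepsilon .$$

The degree of the polynomial depends on $b$, $\kappa$ and $\varepsilon$. By Theorems 1 and 3, nonvanishing correlation is attainable if and only if $(1+\kappa/4)b>1$. When it is attainable, PCA is optimal if and only if $\kappa=0$.

When $N/T\to\gamma\in(0,\infty)$, PCA has $\rho\to0$ for $\theta\le\sqrt\gamma$ (Benaych-Georges and Nadakuditi, 2012). With heavy tails, proximate factors have no such threshold.

**Theorem 4.** *Let Assumptions 1 and 2(a) hold, let $N/T\to\gamma\in(0,\infty)$, and fix any $\theta>0$. There are $x,\rho_0>0$, depending on $\theta$, $\gamma$ and the law of $\xi$, with the following property. If (2) is run with $S=XX^\top/T$ up to $m=\lfloor xN\rfloor$, then $P(\rho(X^\top w^{(m)})\ge\rho_0)\to1$.*

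We do not claim that $\rho_0$ is optimal.

### 3.3 Multi-Factor Case

Let $X=\sum_{j=1}^K\lambda^jF_j^\top+e$, with $K$ fixed and $F^\top F=TI_K$. The generalized correlation of a $T\times K$ estimator $\hat F$ is $\operatorname{tr}(F^\top\Pi F)/T$, where $\Pi$ projects onto the columns of $\hat F$.

Fix $x\in(0,1)$. Run (2) with $S=XX^\top/T$ up to $m=\lfloor xm^*\rfloor$, starting from each unit in turn, in decreasing order of $S_{ii}$. Keep a result if its inner product with every result already kept is below $1/2$ in absolute value. Stop when $K$ results $w_j$ are kept, and set $\tilde F_j=X^\top w_j$.

**Theorem 5.** *Suppose all $NK$ loadings are i.i.d. and Assumptions 1, 2(a) and 3 hold with $c>0$. Define $\rho_x$ by*
$$\frac{\rho_x}{1-\rho_x}=x^{1-2/\alpha}\frac{\rho^*}{1-\rho^*}.$$
*With probability tending to one the procedure returns $K$ factors. After relabeling, the squared correlation of $\tilde F_j$ with $F_l$ converges in probability to $\rho_x$ if $j=l$, and to zero otherwise.*

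*Conversely, if $F/\sqrt T$ is a uniformly random orthonormal frame independent of the loadings and errors, every estimator has generalized correlation at most $K\rho^*+o_p(1)$.*

As $x\uparrow1$ the two bounds meet. No rotation is needed to match proximate factors to population factors.

## 4 Conclusion

In wide panels with Gaussian errors and i.i.d. symmetric loadings, the loading tail decides how a weak factor should be estimated. For tails lighter than $x^{-4}\log x$, PCA is optimal. For regularly varying tails with index between two and four, a few extreme units contain all the usable information, and a proximate factor extracts it. At the boundary the two sources combine according to (1). The exact constants rely on independent Gaussian errors with known variance. Dependent or heteroskedastic errors are not covered.

## Appendix

We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for operator norm, and $X_J$ for the rows in $J$. Limits and $o,O$ terms of random quantities are in probability.

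We use Karamata's theorem and Potter's bounds (Bingham et al., 1987). We also use Gaussian concentration, the Hanson–Wright inequality and net arguments (Vershynin, 2018). In particular, for $n\ge n'$, the singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt{n'}+z$ of $\sqrt n$, except with probability $2e^{-z^2/2}$.

### A.1 Preliminaries

Let $s=\theta T/N$, so that $s^2=b_Ne^{-L}$. With $x^2=2L/s$,
$$c_N/b_N=x^2E[\xi^2;|\xi|>x]/(2L),\qquad 4\log x=L-\log b_N+O(\log L).$$
In case (a) the numerator is regularly varying with index $4-\alpha>0$, so the ratio diverges and $b=0$. In case (b) the numerator is $(2\kappa+o(1))\log x$, so $c=\kappa b/4$.

For $v>0$ let $Q(v)$ be the unique root in $(0,1)$ of $q/(1-q)=bq+v$. For $t>0$ define
$$v(t)=ct^{\alpha/2-1},\qquad m(t)=\frac{\alpha-2}{2\alpha}\,ct^{\alpha/2}\,\frac TL .$$
Dividing by $t$ shows that $bt+v(t)-t/(1-t)$ has the sign of $\rho^*-t$ on $(0,1)$. Hence, if $c>0$,
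$$Q(v(t))-t\ \text{ has the sign of }\ \rho^*-t\quad\text{for all }t>0.\tag{4}$$
In case (a) with $c>0$, this gives $\rho^*>0$ and $m^*=m(\rho^*)$.

Except in Section A.2, we label the units so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Put
$$A_k^2=\sum_{i\le k}\lambda_i^2,\qquad L_k=\log\frac Nk,\qquad U(y)=\inf\{x:P(|\xi|>x)\le1/y\},\qquad \psi(y)=\frac{U(y)^4}{y\log y}.$$

**Lemma 1.**

*(i) Let Assumption 1 hold, with 2(a), or with 2(b) and $\kappa>0$. For fixed $k$, $N\lambda_k^2/(\theta U(N)^2)$ has a positive, finite limit in distribution. For each $\varepsilon>0$ there is $x_0>0$, and for each $p>0$ there is then $k_0$, such that with probability at least $1-p-o(1)$, for all $k_0\le k\le x_0N$,*
$$\lambda_k^2=(1\pm\varepsilon)\frac\theta NU(N/k)^2,\qquad A_k^2=(1\pm\varepsilon)\frac{\alpha}{\alpha-2}k\lambda_k^2,\qquad\lambda_1^2\le\varepsilon A_k^2 .$$

*(ii) Under Assumptions 1–3, for each $t>0$ there are $m(t)+o(T/L)$ units with $tT\lambda_i^2>2L$, and their squared loadings sum to $v(t)+o(1)$.*

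*(iii) If in addition $c>0$ and $m\sim m(t)$, then $T\lambda_m^2/(2L)\to1/t$ and $A_m^2\to v(t)$. For all $\varepsilon,p>0$ there is $k_0$ such that, with probability at least $1-p-o(1)$,*
$$\frac{\lambda_k^2A_k^2}{L_k}\ge(1-\varepsilon)\frac{2v(t)}{tT}\qquad\text{for all }k_0\le k\le m .$$

*Proof.* (i) The ordered $|\xi_i|$ have the joint law of $U(\Gamma_{N+1}/\Gamma_k)$, where the $\Gamma_k$ are partial sums of standard exponentials. The function $U$ is regularly varying with index $1/\alpha$, and $\Gamma_k/k\to1$ almost surely. This gives both claims about $\lambda_k$.

By Potter's bounds, $k^{-1}\sum_{i\le k}U(N/i)^2/U(N/k)^2$ is arbitrarily close to $\int_0^1z^{-2/\alpha}dz=\alpha/(\alpha-2)$ when $k$ and $N/k$ are large. Any fixed number of leading terms $\xi_i^2$ contributes $O(U(N)^2)$. For large $k$ this is negligible against $kU(N/k)^2\ge\frac12k^{(\alpha-2)/(2\alpha)}U(N)^2$. The other two claims follow.

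(ii) If $c>0$, Karamata's theorem shows that the count is binomial with mean asymptotic to $m(t)\to\infty$. This gives the count. It also gives $T\lambda_m^2/(2L)\to1/t$ for $m\sim m(t)$, by monotonicity in $t$, and then (i) gives $A_m^2\to v(t)$. If $c=0$, the expected sum tends to zero. This follows from regular variation in case (a), and from the computation at the start of this section in case (b). Markov's inequality then gives both claims.

(iii) Only the last display remains. By (i), up to an arbitrarily small relative error,
$$\frac{\lambda_k^2A_k^2}{L_k}=\frac{\alpha}{\alpha-2}\,\frac{\theta^2}N\,\psi(N/k).\tag{5}$$
In case (b), $\psi\to\kappa/4>0$. In case (a), $\psi$ is regularly varying with positive index. In both cases $\inf_{k\le m}\psi(N/k)/\psi(N/m)\to1$. At $k=m$ the left side of (5) is asymptotic to $2v(t)/(tT)$, since $L_m\sim L$. ∎

**Lemma 2.** *Let Assumptions 1–3 hold. Fix $v>0$, and let $q=Q(v)$ and $R=R(v)$. With probability tending to one, $R$ is positive definite and $\|R\|$ and $\|Y\|$ are bounded by constants. Moreover,*
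$$\frac{\operatorname{tr}R}T\to1-q,\qquad\frac{F^\top RF}T\to\frac qv,\qquad\frac{v|RF|^2+\operatorname{tr}R^2}T\to\frac qv,$$
$$\frac{\log\det R}T\to\log(1-q)-\frac{b(1-q)^2}2 .$$

*Proof.* If $b=0$, then $R=I/(1+v)$ and the four limits are identities. In general, let $Y_0=(e^\top e-NI)/\sqrt{NT}$. Since $|\lambda|^2/\theta\to1$ and the cross terms have norm $O(\sqrt s)$,
$$Y=Y_0+\sqrt b\,FF^\top/T+o(1).$$
The matrix $Y_0$ is orthogonally invariant and $\|Y_0\|\le2+o(1)$. Its spectral distribution converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).

Let $R_0$ be the filter (3) built from $Y_0$. For $b>0$, both $\operatorname{tr}R_0/T$ and $F^\top R_0F/T$ converge to the smaller root of $1/r+br=1+v+b$. The number $r=1-q$ is a root, and $1/r-b=v/q>0$. Thus $br<1$, and $r$ is the smaller root. The Sherman–Morrison formula now gives positivity, boundedness, the first limit, and $F^\top RF/T\to r/(1-br)=q/v$.

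The first two quantities are convex in $v$, so their derivatives converge as well. Since $dR/dv=-R^2$, the third limit is $-v(q/v)'+q'=q/v$. The last limit is minus the semicircle integral of $\log(1+v+b-\sqrt b\,y)$. This equals $\log r-br^2/2$, because both expressions have derivative $-r$ in $v$ and their difference vanishes as $v\to\infty$. ∎

### A.2 Proof of Theorem 1

Let $\sigma$ be the uniform law on the sphere of radius $\sqrt T$. For $u\ge0$ add an auxiliary observation $h=\sqrt u\,F+z$, where $z\sim N(0,I_T)$ is independent of everything else. A *likelihood ratio* will mean a probability density with respect to pure Gaussian noise. We repeatedly use the following fact: if $Z$ is the likelihood ratio of the data and $Z'$ is any other, then $E[Z'/Z]\le1$.

Write $\mu=\sqrt s\,\xi$ and define
$$\ell(y)=E\,e^{\mu y-\mu^2/2},\qquad \ell_a(y)=(1+a)^{-1/2}e^{ay^2/(2+2a)} .$$
The second function is the likelihood ratio of $N(0,1+a)$. For $f$ on the sphere, put $y_i=(Xf)_i/\sqrt T$ and $\omega(f)=e^{\sqrt u\,h^\top f-uT/2}$. The likelihood ratio of $(X,h)$ is
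$$Z_u=\int\omega(f)\prod_i\ell(y_i)\,\sigma(df).$$

Fix $a_0\in(0,\alpha-2)$, so that $E|\xi|^{2+a_0}<\infty$, and fix $\delta_0\in(0,a_0/2)$. Let $G=\{i:T\lambda_i^2>\delta_0L\}$. By Lemma 1(ii), $|G|=O(T/L)$ and $|\lambda_G|=O(1)$, so $\|X_G\|^2=O(T)$. In particular, $G$ has $e^{o(T)}$ subsets. For $J\subset G$ define
$$W_J=\int\omega(f)\,e^{\lambda_J^\top X_Jf-T|\lambda_J|^2/2}\prod_{i\notin G}\ell_s(y_i)\,\sigma(df).$$
Also define
$$\Psi(v)=\max_{0\le q<1}\Big\{\frac{q+\log(1-q)}2+\frac{bq^2}4+\frac{vq}2\Big\}.$$
For $v>0$ the maximizer is $Q(v)$, so $\Psi'=Q/2$.

**Lemma 3.** *Uniformly over $J\subset G$, $\ T^{-1}\log W_J=\Psi(u+|\lambda_J|^2)+o(1)$.*

*Proof.* Uniformly in $f$,
$$\sum_{i\notin G}y_i^2=N+\sqrt{N/T}\,f^\top Yf+O(T).$$
Since $Ns^2=b_NT$ and $s\to0$, it follows that
$$\sum_{i\notin G}\log\ell_s(y_i)=\tfrac12\sqrt b\,f^\top Yf-bT/4+o(T).$$
We may replace $Y$ here and in $R$ by $Y-X_G^\top X_G/\sqrt{NT}$, which differs from it by $o(1)$. Then
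$$W_J=e^{-vT/2-bT/4+o(T)}\int e^{\sqrt b\,f^\top Yf/2+g^\top f}\sigma(df),\tag{6}$$
where $v=u+|\lambda_J|^2$ and $g=vF+\sqrt v\,z_J$. Given $\lambda$, the vector $z_J$ is standard normal and independent of $(F,Y)$.

A union bound gives $\max_J|z_J|=O(\sqrt T)$. Changing $v$ by $\varepsilon$ therefore changes the logarithm of the right side of (6) by $O(\sqrt\varepsilon\,T)$. So it suffices to treat $v$ in a fixed finite grid of positive values.

For such a $v$, let $q=Q(v)$ and $R=R(v)$. Lemma 2, the Hanson–Wright inequality and a union bound over $J$ give, uniformly,
$$g^\top Rg/T\to v,\qquad|Rg|^2/T\to q .$$
Now consider the Gaussian integral
$$E_{f\sim N(0,I)}\,e^{\sqrt b\,f^\top Yf/2+g^\top f-(v+b)(|f|^2-T)/2}=e^{(v+b)T/2}(\det R)^{1/2}e^{g^\top Rg/2}.$$
The tilted law of $f$ is $N(Rg,R)$, under which $|f|^2/T\to q+(1-q)=1$. Hence a slowly shrinking shell $|f|^2/T=1+o(1)$ carries most of both the tilted and the untilted mass. On this shell, projecting $f$ onto the sphere changes the exponent by $o(T)$. The Gaussian integral thus equals the integral in (6) up to a factor $e^{o(T)}$, and
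$$T^{-1}\log W_J=\frac v2+\frac b4+\frac{\log(1-q)}2-\frac{b(1-q)^2}4+o(1).$$
The leading expression equals $\Psi(v)$, because $q=(1-q)(bq+v)$. ∎

Define
$$\phi(q)=\frac{q+\log(1-q)}2+\frac{bq^2}4+\frac{cq^{\alpha/2}}\alpha,\qquad\Phi(u)=\max_{0\le q<1}\Big\{\phi(q)+\frac{uq}2\Big\}.$$
The derivative $\phi'(q)$ has the sign of $\rho^*-q$. So $\rho^*$ is the unique maximizer of $\phi$, and $\Phi'(0+)=\rho^*/2$. Lemma 1(ii) and monotonicity give, uniformly in $q\in[0,1]$,
$$\sum_i\big(q\lambda_i^2/2-L/T\big)_+\to cq^{\alpha/2}/\alpha .\tag{7}$$

**Lemma 4.** *$T^{-1}\log Z_u\le\Phi(u)+o(1)$ and $T^{-1}\log Z_0\ge\Phi(0)-o(1)$.*

*Proof.* **Step 1: units in $G$.** We have $P(|\mu|>L^{-1/2})\le e^{-L+o(L)}$. In case (a) this follows from Potter's bounds and $P(\mu^2>2L)\le c_NT/(2LN)$. In case (b) it follows from $P(|\xi|>x)\le x^{-4+o(1)}$ and $s^2=O(e^{-L})$.

Splitting the expectation at $|\mu|=L^{-1/2}$ gives
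$$\ell(y)\le e^{|y|/\sqrt L}+e^{y^2/2-L+o(L)}.$$
Hence $\log\ell(y)\le(y^2/2-L)_++o(L)$, uniformly in $y$.

Since $\sum_{i\in G}y_i^2=O(T)$ and $|G|\log L=o(T)$, we also have, uniformly in $f$ and $J\subset G$,
$$\prod_{i\in J}\ell_L(y_i)=\exp\Big(\sum_{i\in J}y_i^2/2+o(T)\Big).\tag{8}$$
Therefore
$$Z_u\le e^{o(T)}\sum_{J\subset G}e^{-|J|L}V_J,\qquad V_J=\int\omega(f)\prod_{i\in J}\ell_L(y_i)\prod_{i\notin G}\ell(y_i)\,\sigma(df).$$

**Step 2: the other units.** Let $\bar\ell$ be defined like $\ell$, with $\mu$ conditioned on $\mu^2\le\delta_0L$. Let $n_j$ be the moments of this conditional law, and $n_j'$ those of $N(0,s)$. The Hermite expansion of $e^{\mu y-\mu^2/2}$ gives
$$\chi^2:=E_{y\sim N(0,1)}\frac{(\bar\ell-\ell_s)^2}{\ell_s}\le\sqrt{1+s}\,\sum_{j\ge1}\frac{(n_j-n_j')^2}{j!}.$$
Odd moments vanish, and $n_2-n_2'=o(s)$. For $j\ge4$ we have $n_j\le Cs^{1+a_0/2}(\delta_0L)^{j/2}$, and $\sum_{j\ge4}(n_j')^2/j!=O(s^4)$. Thus
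$$\chi^2=o(s^2)+O(s^{2+a_0}e^{\delta_0L})=o(T/N).$$

Condition on $G$ and $\lambda_G$. Let $V_J^0$ be the likelihood ratio of the conditional law of $(h,X_J,X_{G^c})$. Both $V_J$ and $W_J$ are likelihood ratios for these same data, so $E[V_J/V_J^0]\le1$.

The models behind $V_J^0$ and $W_J$ differ only in using $\bar\ell$ or $\ell_s$ outside $G$. Revealing $F$ cannot decrease their chi-square divergence, and given $F$ the rows are independent. Hence
$$E[V_J^0/W_J]\le(1+\chi^2)^N=e^{o(T)}.$$
Markov's inequality and a union bound give $V_J\le e^{o(T)}W_J$ for all $J\subset G$ simultaneously. By Lemma 3,
$$T^{-1}\log Z_u\le\max_{J\subset G}\big\{\Psi(u+|\lambda_J|^2)-|J|L/T\big\}+o(1).$$
Exchange the maxima over $J$ and $q$, and apply (7). This proves the upper bound.

**Step 3: the lower bound.** Let $u=0$ and $p=T/(NL)$. Let $Z'$ be $Z_0$ with $\ell$ replaced by $(1-p)\ell_s+p\ell_L$. It is a likelihood ratio, so $\log Z_0\ge\log Z'-O(1)$.

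Expand the product in $Z'$, and keep only the term that uses $\ell_L$ exactly on $J=\{i:\rho^*T\lambda_i^2>2L\}\subset G$. Using (8), $y^2/2\ge\mu y-\mu^2/2$, and $\ell_s\ge(1+s)^{-1/2}$ on $G\setminus J$, we obtain
$$Z'\ge e^{-|J|L-o(T)}W_J .$$
Apply Lemma 3, take $q=\rho^*$ in the definition of $\Psi$, and use (7). This gives $T^{-1}\log Z'\ge\phi(\rho^*)-o(1)$. ∎

**Proof of Theorem 1.** Fix $q\in(\rho^*,1)$, and choose $u>0$ with $\Phi(u)-\Phi(0)<uq/2$. Normalize $|\hat F|^2=T$ and set
$$D=\cosh\big(\sqrt{uq}\,h^\top\hat F\big)\,e^{-uqT/2}.$$
Given $X$ and the estimator's randomization, $D$ is a likelihood ratio for $h$. So $E[Z_0D/Z_u]\le1$, and Lemma 4 gives
$$T^{-1}\log D\le\Phi(u)-\Phi(0)+o(1).$$
On the event $\rho(\hat F)\ge q$ we have $|h^\top\hat F|\ge\sqrt{uq}\,T-O(\sqrt T)$, and hence $T^{-1}\log D\ge uq/2-o(1)$. The probability of this event must therefore tend to zero. ∎

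### A.3 Following the Iteration

Assume $c>0$. Fix $t\in(0,1)$ and $m\sim m(t)$, and set
$$v=v(t),\qquad q=Q(v),\qquad\beta=q/v,\qquad R=R(v).$$
Given a small $\varepsilon>0$, fix an integer $B$ with $2B^{-1/\alpha}<\varepsilon$. On the event of Lemma 1(i), $|\lambda_{Bk}|\le\varepsilon|\lambda_k|$ for $k_0\le k\le m$.

There are $e^{O(T)}$ sets $J$ of at most $(B+2)m$ units, and each has $|\lambda_J|=O(1)$. A union bound gives $\|X_J\|^2=O(T)$ uniformly over them. Let $R_J$ be the filter built from $Y-X_J^\top X_J/\sqrt{NT}$. Then $\|R_J-R\|=o(1)$ uniformly. Given $\lambda$, the matrix $R_J$ is independent of $e_J$.

**Lemma 5.** *Uniformly over unit vectors $w$ supported on $H=\{1,\dots,Bm\}$, with $a=\lambda^\top w$,*
$$\frac{F^\top RX^\top w}T=a\beta+o(1),\qquad\frac{|RX^\top w|^2}T=\frac{a^2|RF|^2+\operatorname{tr}R^2}T+o(1).\tag{9}$$
*Uniformly over $m$-sparse unit vectors $w$ with $|\lambda^\top w|\ge(1-2\varepsilon)A_m$, we have $|\rho(RX^\top w)-q|\le C\sqrt\varepsilon+o(1)$, where $C$ does not depend on $\varepsilon$.*

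*Proof.* Replace $R$ by $R_H$. Since $|H|=o(T)$, the quantities $e_HR_HF/T$, $e_HR_H^2F/T$ and $(e_HR_H^2e_H^\top-I\operatorname{tr}R_H^2)/T$ all have norm $o(1)$. With $X^\top w=aF+e^\top w$ and Lemma 2, this gives (9).

For the second claim, $|\lambda^\top w|\le A_m|w_H|+\varepsilon A_m$, so $|w_{H^c}|^2\le6\varepsilon$. Also $\max_{|J|\le m}\|X_J\|\le C\sqrt T$, with $C$ independent of $\varepsilon$. Replacing $w$ by $w_H/|w_H|$ therefore changes $RX^\top w$ by at most $C\sqrt{\varepsilon T}$. After this replacement, $a^2=v+O(\sqrt\varepsilon)+o(1)$. By (9) and Lemma 2, the squared correlation is $v\beta^2/\beta=q$, up to the stated error. ∎

From now on let $t<\rho^*$, so that $q>t$ by (4). In case (a) let $M=(XX^\top/T-I)/(1+v)$. In case (b) let $M$ be the off-diagonal part of $XRX^\top/T$. Put $\Xi=M/\beta-\lambda\lambda^\top$.

Choose constants in the following order:

1. $\eta\in(0,1/2)$ with $(1-2\eta)^2>t/q$;
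2. $\varepsilon<\eta/10$, and then $B$ as above;
3. a sufficiently small $\delta>0$;
4. a sufficiently large $k_0\ge1/\delta$.

At step $k$ write
$$H=\{1,\dots,Bk\},\qquad d=\lceil\delta k\rceil,\qquad\tau=\sqrt d\,|\lambda_k|A_k .$$
By Lemma 1, with probability at least $1-\varepsilon-o(1)$, for all $k_0\le k\le m$,
$$\sqrt{\frac{2dL_k}{\beta T}}\le(1-2\eta)\tau,\qquad C^{-1}\sqrt\delta\,A_k^2\le\tau\le\sqrt{2\delta}\,A_k^2,\qquad\lambda_1^2\le\frac{\varepsilon\tau}2 .\tag{10}$$

**Lemma 6.** *With probability at least $1-\varepsilon-o(1)$, the following hold together with (10) for all $k_0\le k\le m$.*

*(N1) $|\Xi_{D,H}w|\le(1-\eta)\tau$ for all $D\subset H^c$ with $|D|=d$ and all $k$-sparse unit vectors $w$ on $H$.*

*(N2) $\|\Xi_{H,H}\|\le\varepsilon\tau$.*

*(N3) $\|\Xi_{J,J}\|\le\varepsilon A_k^2$ for all $J=H\cup D$ with $|D|\le2d$.*

*Proof.* Constants $C$ in this proof do not depend on $\delta$. For $J$ as in (N3), define $\Omega_J$ and $E_J$ by
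$$\Omega_J=\frac{X_JR_JX_J^\top}T=\frac{\operatorname{tr}R_J}TI+\frac{F^\top R_JF}T\lambda_J\lambda_J^\top+E_J .$$
Condition on $\lambda$ and on $R_J$ of bounded norm. The Hanson–Wright inequality and a $1/4$-net give $\|E_J\|\le C\sqrt{z/T}$, except with probability $e^{-z}$, whenever $|J|\le z=O(T)$.

For large $N$ there are at most $e^{2.5dL_k}$ choices of $D$. Take $z=3dL_k$ for general $J$, and $z=k\sqrt L$ for $J=H$. The failure probabilities sum to $o(1)$ over $D$ and $k$. By (10),
$$\|E_J\|\le C\tau,\qquad\|E_H\|=o(\tau).$$

Let $\zeta=\sqrt{bT/N}\to0$. Woodbury's identity gives $X_JRX_J^\top/T=\Omega_J(I-\zeta\Omega_J)^{-1}$. The function $y/(1-\zeta y)-y$ has derivative $O(\zeta)$ on bounded sets, and $\Omega_J$ is within $O(A_k^2)$ of a multiple of the identity. So, for some scalar $r_J$,
$$X_JRX_J^\top/T=r_JI+\beta\lambda_J\lambda_J^\top+E_J+o(\tau).\tag{11}$$

In case (a), $r_J=1/(1+v)$, and this term is subtracted in $M$. In case (b), deleting the diagonal removes $r_JI$, at most doubles the norm of the error, and adds a term of norm at most $\beta\lambda_1^2$. With (10), this proves (N2), and also (N3) for small $\delta$.

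For (N1), take $J=H\cup D$. The off-diagonal block of (11) gives
$$\beta\,\Xi_{D,H}w=\frac{e_DR_JX_H^\top w}T+\lambda_D\frac{F^\top R_Je_H^\top w}T+o(\tau).\tag{12}$$
The same union bound gives $|e_HR_JF|/T\le C\tau$. Since $|\lambda_D|\le\sqrt{2\delta}\,A_m$, the second term has norm at most $C\sqrt\delta\,\tau$.

For the first term, $(\lambda^\top w)^2\le A_m^2\to v$. By (9) and Lemma 2, $|R_JX_H^\top w|^2\le(\beta+o(1))T$ uniformly. This vector is independent of $e_D$. For fixed $D$ and $w$, the first term therefore has norm at most $\sqrt{(\beta+o(1))/T}$ times a $\chi_d$ variable.

Take a $1/L$-net of unit vectors on each $k$-subset of $H$. The number of pairs consisting of a set $D$ and a net point is at most $\exp(dL_k+O(k\log L))$. Apply
$$P\big(\chi_d>\sqrt d+\sqrt{2z}\big)\le e^{-z},\qquad z=dL_k+k\sqrt L .$$
All these $\chi_d$ variables are then at most $(1+o(1))\sqrt{2dL_k}$, simultaneously in $k$. Passing from the nets to all $w$ costs a factor $(1-1/L)^{-1}$. Dividing (12) by $\beta$ and using (10), we obtain
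$$|\Xi_{D,H}w|\le\big(1-2\eta+C\sqrt\delta+o(1)\big)\tau\le(1-\eta)\tau .\qquad\blacksquare$$

Call a $k$-sparse unit vector $w$ *good at step $k$* if it has at most $d$ nonzero entries outside $H$, and
$$|w_{H^c}|\le2\tau/A_k^2,\qquad|\lambda^\top w|\ge(1-\varepsilon)A_k .$$

**Lemma 7.** *On the event of Lemma 6, if $k_0<k\le m$ and $w$ is good at step $k-1$, then $\mathrm{top}_k(Mw)$ is good at step $k$.*

*Proof.* Assume $a=\lambda^\top w>0$, changing the sign of $w$ if necessary. Both $H$ and $d$ increase with $k$. By Lemma 1(i), for large $k_0$, consecutive values of $A_k$ and of $|\lambda_k|$ have ratios as close to one as we wish. So, in the notation of step $k$,
$$|w_{H^c}|\le3\tau/A_k^2,\qquad(1-2\varepsilon)A_k\le a\le A_k .$$

Let $y=Mw/\beta=a\lambda+\Xi w$. Take any $D\subset H^c$ of size $d$. By (N3), the part $w_{H^c}$ contributes at most $3\varepsilon\tau$ to the norm of $\Xi w$ on $H\cup D$. By (N1) and (N2),
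$$|(\Xi w)_H|\le4\varepsilon\tau,\qquad|(\Xi w)_D|\le(1-\eta+3\varepsilon)\tau .$$
Since $|\lambda_{Bk}|\le\varepsilon|\lambda_k|$ and $10\varepsilon<\eta$, every $D'\subset\{1,\dots,k\}$ of size $d$ satisfies
$$|y_D|\le(1-\eta+4\varepsilon)\tau<(1-6\varepsilon)\tau\le|y_{D'}| .$$

Let $J$ be the set of the $k$ largest entries of $y$ in absolute value. If $J$ contained $d$ units outside $H$, it would omit $d$ of the first $k$ units, contradicting the last display. Hence $|J\setminus H|<d$. It follows that $|y_{J\setminus H}|\le\tau$ and $|(\Xi w)_J|\le2\tau$.

Comparing $J$ with the first $k$ units gives $|y_J|\ge aA_k-4\varepsilon\tau\ge A_k^2/2$. Thus $w'=y_J/|y_J|$ satisfies $|w'_{H^c}|\le2\tau/A_k^2$. Finally,
$$a\,\lambda^\top w'=|y_J|-w'^\top\Xi w\ge aA_k-3\tau .$$
By (10), $\lambda^\top w'\ge(1-4\sqrt{2\delta})A_k$, which is at least $(1-\varepsilon)A_k$ for small $\delta$. ∎

**Lemma 8.** *Under the assumptions of Theorem 2 or Theorem 4, run (2) with $S=XX^\top/T$. For each fixed $k$, $|\lambda^\top w^{(k)}|/A_k\to1$, and every unit in the support of $w^{(k)}$ has $|\lambda_i|\ge(1-o(1))|\lambda_k|$.*

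*Proof.* The largest entry of $S-I-\lambda\lambda^\top$ in absolute value is $O(\sqrt{\log N/T})$. By Lemma 1(i), $T\lambda_1^4/\log N$ is of exact order $b_N\psi(N)$.

This quantity diverges. Under Theorem 4, $b_N$ has a positive limit and $\psi\to\infty$. Under Theorem 2, $b_N\psi(N/m)$ has a positive limit by (5), and $\psi(N)/\psi(N/m)\to\infty$ because $m\to\infty$. Hence $S-I=\lambda\lambda^\top+o(\lambda_1^2)$ entrywise.

This proves the claim for $k=1$. Suppose it holds for $k-1$, and let $a=\lambda^\top w^{(k-1)}$. Then $(S-I)w^{(k-1)}/a=\lambda+o(|\lambda_1|)$ entrywise. Since $|\lambda_1/\lambda_k|=O(1)$, the claim holds for $k$. ∎

In case (a), Lemma 8 shows that $w^{(k_0)}$ is supported on $H$ and is good at step $k_0$, except on an additional event of probability $o(1)$. Lemma 7 carries this to step $m$. The iteration does not depend on $\varepsilon$, so
$$|\lambda^\top w^{(m)}|/A_m\to1\qquad\text{whenever }m\sim m(t)\text{ and }0<t<\rho^* .\tag{13}$$

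### A.4 Proofs of Theorems 2–5

We first record the effect of the sample split. The vector $O^\top F$ is uniform on the sphere, so its mean square tends to one on each part. Given $O$, the training panel satisfies the same assumptions with $\theta$ multiplied by $1+o(1)$, and with the same $b$ and $c$.

The validation errors are independent of the training data, and the validation sample is much larger than $\log N$. Hence, uniformly over any $N^{O(1)}$ unit vectors $w$ computed from the training data, the validation mean square is
$$\big(1+(\lambda^\top w)^2\big)(1+o(1)).\tag{14}$$

**Proof of Theorem 2.** Here $b=0$, so $\Psi(v)=\frac12(v-\log(1+v))$. Let $a_k=\lambda^\top w^{(k)}$, and note that $a_k^2\le A_k^2$.

The ratio $A_k^2/k$ is nonincreasing in $k$. By Lemma 1, for a large fixed $t_1$ it is at most $L/(2T)$ for all $k\ge m(t_1)$. By (14), $IC(k)<0$ for all such $k$, with probability tending to one.

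For $k=m(t)$ with $t\le t_1$, (14) and Lemma 1 give, uniformly,
$$IC(k)=\Psi(a_k^2)-\frac{kL}T+o(1)\le\Delta(t)+o(1),\qquad\Delta(t)=\Psi(v(t))-\frac{\alpha-2}{2\alpha}ct^{\alpha/2}.$$
By (13), this bound is attained asymptotically for each fixed $t<\rho^*$. Moreover, $\Delta(0)=0$ and
$$\Delta'(t)=\frac{\alpha-2}4\,ct^{\alpha/2-2}\big(Q(v(t))-t\big).$$
By (4), $\Delta$ has its unique maximum at $\rho^*$, and this maximum is positive. It follows that $\hat m/m^*\to1$ and $a_{\hat m}^2\to v(\rho^*)$.

Choose a deterministic $m\sim m^*$ with $P(\hat m\le m)\to1$. Apply Lemma 5 to the full panel with $t=\rho^*$, and let $\varepsilon\downarrow0$. Since $R$ is a multiple of the identity, $\rho(\tilde F)\to Q(v(\rho^*))=\rho^*$. ∎

**Proof of Theorem 3.** The formula for $\rho^*$ follows from (1) and $c=\kappa b/4$. If $\rho^*=0$ there is nothing more to prove. If $\kappa=0$, PCA attains $\rho^*$.

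Otherwise fix $t<\rho^*$, take the constants of Section A.3, and compute $M$ on the training panel. For every set of $k_0$ units, take an $\varepsilon$-net of the unit vectors supported on it. From each net point, iterate $w\mapsto\mathrm{top}_k(Mw)$ for $k=k_0+1,\dots,m$. This requires $O(N^{k_0})$ runs.

With probability at least $1-\varepsilon-o(1)$, the event of Lemma 6 holds. One starting point, supported on the first $k_0$ units, is good at step $k_0$. By Lemma 7 its result is good at step $m$.

By (14), the result $w$ with the largest validation mean square then satisfies $|\lambda^\top w|\ge(1-2\varepsilon)A_m$. Lemma 5, applied to the full panel, gives
$$\rho(RX^\top w)\ge Q(v(t))-C\sqrt\varepsilon-o(1)\ge t-C\sqrt\varepsilon-o(1).$$
Take $t$ close to $\rho^*$, and then take $\varepsilon$ small. ∎

**Proof of Theorem 4.** Let $\Xi=S-I-\lambda\lambda^\top$. Since $|\lambda|^2\to\theta$, the net and union bounds used in Lemma 6 give a constant $C=C(\theta,\gamma)$ such that, with probability tending to one, $\|X\|^2\le CT$ and
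$$\max\big\{\|\Xi_{J,J}\|,\ |e_JF|/T\big\}\le C\sqrt{kL_k/T}\qquad\text{for all }k\le N/3\text{ and }|J|\le2k .$$

By Lemma 1(i), $TA_k^4/(kL_k)$ is at least a constant times $\psi(N/k)$, and $\psi\to\infty$. So there is $x>0$, not depending on $k_0$, such that $A_k\le1$ and the last bound is at most $A_k^2/16$ for $k_0\le k\le xN$.

Suppose $w$ is a $k$-sparse unit vector with $a=\lambda^\top w\ge A_k/2$, and let $w'=\mathrm{top}_k((S-I)w)$. Comparing the selected set with the first $k$ units gives $a\,\lambda^\top w'\ge aA_k-A_k^2/8$. Hence $\lambda^\top w'\ge3A_k/4\ge A_{k+1}/2$. Lemma 8 starts this induction, up to sign.

At step $m$ we obtain $|F^\top X^\top w^{(m)}|/T\ge A_m/2$, and so $\rho\ge A_m^2/(4C)$. By Lemma 1(i), $A_m^2$ is bounded below by a positive constant that does not depend on $k_0$. Letting $k_0\to\infty$ removes the exceptional probability in that lemma. ∎

**Proof of Theorem 5.** **Step 1: following one factor.** Fix $j$, write $\lambda=\lambda^j$, and order the units by $|\lambda^j_i|$. For $l\ne j$, independence and the strong law give $|\lambda^l_H|^2=O(\theta k/N)=o(A_k^2)$, uniformly in $k\le m$. Lemma 1(i), applied to column $l$, gives $|\lambda^l_D|^2\le C\delta^{1-2/\alpha}A_k^2$ for $|D|\le2d$, once $k_0$ is large.

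The additional terms $\lambda^l\lambda^{l\top}$ in $\Xi$ therefore contribute $o(\tau)$ to (N1) and (N2), and at most $C\delta^{1-2/\alpha}A_k^2$ to (N3). The bounds on $E_J$ are unchanged apart from constants. The additional cross terms in (12) have norm at most $C\tau|\lambda^l_D|$, which is a small multiple of $\tau$ for small $\delta$. The right sides of (9) change by $o(1)$.

Thus Lemmas 5–7 remain valid. The proof of Lemma 5 also shows that the correlation with $F_l$ is $O(\sqrt\varepsilon)+o(1)$.

**Step 2: starting units.** As in Lemma 8, $S-I=\sum_l\lambda^l\lambda^{l\top}+o(\lambda_1^2)$ entrywise. By Lemma 1(i), loadings of any fixed rank are of the same order in all columns, and only $O(1)$ loadings exceed a fixed fraction of that order. So each of the first $n$ starting units, for fixed $n$, has rank $O(1)$ in some column $j$. Likewise, the top unit of every column appears among the first $O(1)$ starting units.

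A unit of rank $O(1)$ in column $j$ has loadings $O(\sqrt{\theta/N})=o(|\lambda_1|)$ in the other columns. The induction in Lemma 8 therefore applies from step two onward to a run started at that unit. By Step 1, (13) holds for this run with $\lambda=\lambda^j$. Its squared correlation tends to $v/(1+v)=\rho_x$ with $F_j$, and to zero with the other factors.

**Step 3: duplicates.** By (13), a result with support $J$ that follows column $j$ equals $\pm\lambda^j_J/A_m+o(1)$. For two results that follow the same column,
$$|w^\top w'|\ge2-A_{2m}^2/A_m^2-o(1)\to2-2^{1-2/\alpha}>1/2 .$$
For different columns, $w^\top w'\to0$. Indeed, $w'$ has norm $O(\sqrt\varepsilon)$ outside its own set $H$, and $\lambda^j$ has norm $o(A_m)$ on that set. So the procedure keeps exactly one result per factor.

**Step 4: the converse.** Fix $j$ and reveal $F_l$ and $\lambda^l$ for all $l\ne j$. What remains is independent noise and a one-factor model with $T-K+1$ periods, with the same $b$ and $c$.

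Take an $\varepsilon$-net of bounded size of the unit sphere in the column space of $\hat F$. Project each net point off the revealed factors, which cannot lower its squared correlation with $F_j$. Theorem 1 applies to each of these estimators. Letting $\varepsilon\downarrow0$ gives $F_j^\top\Pi F_j/T\le\rho^*+o(1)$. Summing over $j$ completes the proof. ∎

## References

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics* 235.

Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *Annals of Probability* 16.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33.

Barbier, J., Macris, N. and Rush, C. (2020). All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. *NeurIPS*.

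Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Feldman, M. J. (2023). Spiked singular values and vectors under extreme aspect ratios. *Journal of Multivariate Analysis*. arXiv:2104.15127.

Holtzman, G., Soffer, A. and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. *COLT*. arXiv:1910.06846.

Jin, J., Ke, Z. T. and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. *Annals of Statistics* 45.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association* 104.

Kosterlitz, J. M., Thouless, D. J. and Jones, R. C. (1976). Spherical model of a spin-glass. *Physical Review Letters* 36.

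Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields* 173.

Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. *Annals of Statistics* 41.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Montanari, A. and Wu, Y. (2024). Fundamental limits of low-rank matrix estimation with diverging aspect ratios. *Annals of Statistics* 52. arXiv:2211.00488.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168.

Pelger, M. and Xiong, R. (2018). Interpretable sparse proximate factors for large dimensions. 9th Western Conference in Financial Mathematics; arXiv:1805.03373.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

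Xu, M., Wang, J. and Eldar, Y. C. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.

Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research* 14.
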